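# Benign Overfitting by Any Means: A Sharp Threshold for All Interpolating Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier can fit noisy labels perfectly and still approach the Bayes error. The known conditions for such "benign overfitting" concern particular algorithms, such as margin maximization. They leave open whether a failure of these algorithms is a failure of interpolation itself.

We settle this question for Gaussian covariates with an arbitrary spectrum and an unknown eigenbasis. Some learning rule overfits benignly if and only if the problem is learnable and, for every $\alpha\in(1-h,1)$, the spectrum beyond its top $\alpha n$ eigenvalues has effective rank much larger than the sample size $n$. Here $h\in(0,\frac12)$ is the Candès–Sur separability threshold of the label noise. When the condition fails, accurate interpolators may exist, but no rule can reliably find them. When it holds, a single algorithm without tuning parameters finds one, including on problems where margin maximization is inconsistent.

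## 1 Introduction

Overparameterized models often predict well even though they *interpolate* noisy training data. Bartlett et al. [2] explained when this happens for the least-norm interpolator in linear regression: the covariance needs a long, flat tail of small eigenvalues. They asked what can be said for other losses and for other interpolating estimators. A large literature has since analyzed such estimators one at a time, including max-margin classifiers [10, 14, 17, 20] and interpolators of minimal norm for general norms [4, 12].

Much less is known about the limits of interpolation itself. Lower bounds that cover every interpolating vector are available for regression [15], logistic models [25] and Gaussian mixtures [5]. However, such bounds must vanish once the dimension $d$ is much larger than $n$, because accurate interpolators then always exist. They therefore say little in the regime where benign overfitting is studied. When the standard algorithms fail there, could a better interpolating algorithm succeed?

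We answer this question for linear classification with Gaussian covariates. Our starting point is an idea of Wald, Yona, Shalit and Carmon [23], who showed that interpolation can rule out invariance across environments. They give the problem a random orientation, so that no learning rule benefits from leaving the span of its data, and then use duality to describe the interpolators within that span. We apply this approach to ordinary test error, with a single distribution, an arbitrary covariance and no margin assumption. The resulting dual bound is tight, and it leads to an algorithm that overfits benignly whenever any rule does.

The answer depends on the loss. In regression, no interpolating rule improves on the least-norm interpolator. In classification the learner may choose the size of each training score, and this freedom lets it tolerate $(1-h)n>n/2$ high-variance nuisance directions. The max-margin classifier tolerates only $o(n)$.

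**Paper organization.** Section 2 states the characterization. Section 3 describes the lower bound and Section 4 the algorithm. Section 5 works out two examples, and Section 6 discusses related work. Complete proofs are in the appendices.

## 2 Statement of Main Result

### 2.1 Preliminaries

**Data model.** Fix a measurable link function $p:\mathbb R\to(0,1)$ with $z\,(p(z)-\frac12)>0$ for $z\ne0$. This covers the logistic model, as well as a halfspace whose labels are flipped with probability $\eta\in(0,\frac12)$.

**Definition 1 (Instance).** An instance consists of $\Sigma=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$ and a unit vector $\theta\in\mathbb R^d$. For an orthogonal matrix $U$, the distribution $\mathbb P_U$ generates $(x,y)\in\mathbb R^d\times\{\pm1\}$ by
$$g\sim\mathcal N(0,I_d),\qquad x=U\Sigma^{1/2}g,\qquad \mathbb P(y=1\mid g)=p(\langle\theta,g\rangle).$$

**Definition 2 (Learning rule).** Draw $U$ from the Haar measure, and let $S$ consist of $n$ independent examples from $\mathbb P_U$. A learning rule is a measurable, possibly randomized, map from $S$ to $w\in\mathbb R^d$. It may depend on $\Sigma$, $\theta$ and $p$, but not on $U$.

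Many algorithms commute with rotations, including gradient descent from zero and margin maximization. Their performance does not depend on $U$, so our lower bounds apply to them on each fixed distribution.

**Performance metric.** Let $\mathrm{ang}(w)$ be the angle between $\Sigma^{1/2}U^\top w$ and $\theta$, with $\mathrm{ang}(0)=\pi$. For $w\neq0$, the test error minus the Bayes error is a continuous function of $\mathrm{ang}(w)$ that depends only on $p$ and vanishes only at $0$. For flip rate $\eta$ it equals $(1-2\eta)\,\mathrm{ang}(w)/\pi$.

**Definition 3 (Benign rule).** Consider a sequence of instances indexed by $n$. A rule is *consistent* if $\mathrm{ang}(w)\to0$ in probability. It is *benign* if, in addition, it interpolates with probability tending to one, meaning that $y_i\langle w,x_i\rangle>0$ for all $i$.

**Effective rank and noise level.** Following [2], put
$$R_k=\frac{\big(\sum_{i>k}\lambda_i\big)^2}{\sum_{i>k}\lambda_i^2},$$
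with $R_k=0$ and $n/R_k=\infty$ if $k\ge d$. Let $T=y\langle\theta,g\rangle$, let $Z\sim\mathcal N(0,1)$ be independent of $T$, and define
$$h=\min_{s\in\mathbb R}\ \mathbb E\,(Z-sT)_+^2\ \in\ (0,\tfrac12).$$
This constant depends only on $p$. It is known as the critical ratio $d/n$ at which the sample becomes linearly separable [6, 14]. We use only the formula.

### 2.2 Main Result

The result involves two conditions on a sequence of instances.

- **(Learn)** There are indices $k=o(n)$, with $1\le k\le d$, such that $\sum_{i>k}\theta_i^2\to0$ and $\sum_{i>k}\lambda_i^2=o(n\lambda_k^2)$.
- **(Flat)** For every fixed $\alpha\in(1-h,1)$, we have $n/R_{\alpha n}\to0$.

**Theorem 1.** *For every link function $p$ as above, the following hold.*

1. **Interpolation has a price.** *For each $\alpha\in(1-h,1)$ there are $c,n_0>0$, depending only on $\alpha$ and $p$, with the following property. For all $n\ge n_0$, every instance and every learning rule, with probability at least $\frac13$ the output either fails to interpolate or satisfies*
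$$\mathrm{ang}(w)^2\ge c\min\{1,\ n/R_{\alpha n}\}.$$
2. **Learning does not require a flat tail.** *A consistent rule exists if and only if* (Learn) *holds.*
3. **The threshold is sharp.** *A benign rule exists if and only if* (Learn) *and* (Flat) *both hold. In that case Algorithm 1, which uses no knowledge of $\Sigma$, $\theta$ or $p$, is benign.*

The obstacle in the first claim is one of information. Let $G$ have rows $g_i^\top$ and let $y$ be the vector of labels. As in [15], set
$$u=\theta+G^\top(GG^\top)^{-1}(y-G\theta).$$
When $d/n\to\infty$, the classifier $U\Sigma^{-1/2}u$ interpolates and has angle $O_P(\sqrt{n/d})$, whatever the spectrum. Theorem 1 shows that for interpolators that can be *learned*, $d$ must be replaced by $R_{\alpha n}\le d$. The latter can be of order $n$ for arbitrarily large $d$.

The first and third claims are our main contribution. They rest on Proposition 1 (§3) and Proposition 3 (§4). The second claim separates the cost of interpolating from the cost of learning. Its negative half is Proposition 4 (Appendix C).

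## 3 Interpolating Rules Cannot Be Consistent Without a Flat Tail

Reflecting $U$ across the span of the training points changes neither the sample nor the law of $U$. An output $w$ and its mirror image are therefore equally likely to be accurate. If both are accurate, then so is their midpoint, which lies in the span and has the same training scores. Lemma 1 makes this precise, and it remains to study the span.

**Proposition 1.** *Fix $\alpha\in(1-h,1)$. There are $c>0$ and $\delta_n\to0$, depending only on $\alpha$ and $p$, such that for every instance, with probability at least $1-\delta_n$, every interpolating $w\in\mathrm{span}(x_1,\dots,x_n)$ satisfies $\mathrm{ang}(w)^2\ge c\min\{1,n/R_{\alpha n}\}$.*

*Proof sketch.* Write $w=\sum_i\beta_ix_i$. Split the spectrum at the first index $m\ge\lfloor\alpha n\rfloor$ where the tail acts on the sample roughly as a multiple $\tau I$ of the identity. If $w$ is accurate, its training scores are close to the Bayes scores plus $\tau\beta$.

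Interpolation now imposes two constraints. The vector $\beta$ must be large, since the Bayes scores misclassify a constant fraction of the sample. It must also lie near a certain convex cone, and a dual certificate bounds the squared Gaussian width of that cone by $(1-h+o(1))n$. No vector in such a cone is nearly orthogonal to $\alpha n$ independent Gaussian features. Hence $w$ puts weight on high-variance nuisance directions. The full proof is in Appendix B.

**Implication for standard interpolators.** The usual algorithms use only a small part of this cone, so they fail much earlier.

**Proposition 2.** *For the max-margin classifier and the least-norm interpolator of the labels, whenever they exist, the conclusion of Proposition 1 holds for every $\alpha\in(0,1)$.*

**Implication for regression.** Under squared loss, interpolation means $\langle w,x_i\rangle=y_i$, and the only such vector in the span is the least-norm one. The reflection argument then shows that no interpolating rule has smaller expected risk (Appendix A.2). Lower bounds on the expected risk of the least-norm interpolator, such as those in [2], thus hold for all interpolating rules that do not know $U$.

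## 4 An Interpolator That Is Benign Whenever Possible

Let $K$ be the Gram matrix of the sample. The classifier $\sum_i\beta_ix_i$ has training scores $K\beta$. These are a poor guide to its test behavior, because a flat tail adds a multiple of $I$ to $K$ that has almost no effect on new points. Subtracting the smallest eigenvalue of $K$ removes this term and gives a matrix $\widetilde K$. Our algorithm requires $K\beta$ to have the correct signs, while it fits $\widetilde K\beta$ to a denoised copy of the labels.

> **Algorithm 1: Interpolation with a debiased Gram matrix**
>
> **Input:** a sample of size $n$. **Output:** a linear classifier.
>
> 1. Hold out $\lceil\sqrt n\rceil$ examples. For the other $N$ examples, let $y$ be the label vector and $K$ the Gram matrix, with eigenvalues $\sigma_1\ge\dots\ge\sigma_N$. Let $\Pi_j$ project onto the top $j$ eigenvectors, and set $\widetilde K=K-\sigma_NI$.
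> 2. For all $j,L\in[N]$ with $\sigma_j>\sigma_N>0$, solve
> $$\min_\beta\ \|\widetilde K\beta-\Pi_jy\|\quad\text{s.t.}\quad y_i(K\beta)_i\ge\tfrac1N\ \ \forall i,\qquad \|\beta\|\le L\sqrt N\Big(\tfrac1{\sigma_j-\sigma_N}+\tfrac1{\sigma_N}\Big).$$
> If the program is feasible, its least-norm solution gives a candidate $\sum_i\beta_ix_i$.
> 3. Let $\widetilde w$ be the first candidate with the fewest held-out mistakes.
> 4. Return the least-norm $w$ with $\langle w,x_i\rangle=y_i|\langle\widetilde w,x_i\rangle|$ for all $n$ examples.

The algorithm solves at most $n^2$ convex programs. It returns $0$ if some step is impossible.

**Proposition 3.** *Under* (Learn), *a consistent rule exists. Under* (Learn) *and* (Flat), *Algorithm 1 is benign.*

*Proof sketch.* For a suitable $j$, the coefficients $\beta_0=\widetilde K^+\Pi_jy$ give a consistent classifier, which need not interpolate. Under (Flat), roughly the bottom $hn$ eigenvectors of $K$ can change the training scores at negligible cost in test error. By symmetry they behave like random features. About $hn$ random features are exactly what is needed to make the sample separable, so they can repair almost all the mistakes of $\beta_0$.

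A second case arises when the tail is so heavy that it dominates the training scores. Then all but $o(n)$ eigenvectors are harmless, and they can repair any score vector. In both cases one of the programs has a small optimal value, which forces its solution to be accurate. Appendix D gives the full proof.

## 5 Examples

**Fast spectral decay.** Let $\lambda_i\asymp i^{-a}$ with $a>1$, in any dimension. Then $R_{\alpha n}=O(n)$, and the same holds for exponential decay. Every interpolating rule therefore has constant excess error with probability at least $\frac13$. For the max-margin classifier, Proposition 1 gives this with probability tending to one. Yet (Learn) holds whenever $\theta$ concentrates on the top $o(n)$ coordinates.

For comparison, Wu et al. [25] prove a lower bound of order $1/\sqrt{\log n}$ for interpolators in a logistic model with $d\asymp n\log n$. They conjecture a constant lower bound for the max-margin classifier, in particular under fast decay. This example confirms the conjecture for these spectra and extends it to all learning rules.

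**A phase transition.** Fix $b\in(0,1]$. Let $\theta=e_1$ and $\lambda_1=n$, followed by $\lfloor bn\rfloor$ eigenvalues equal to $1$ and then $n^2$ eigenvalues equal to $n^{-2}$. Condition (Learn) holds with $k=1$. Moreover, $R_{\alpha n}=O(n)$ for $\alpha<b$, and $R_{\alpha n}\sim n^2$ for $\alpha>b$. Our results give the following picture.

| | $0<b\le1-h$ | $1-h<b\le1$ |
|---|---|---|
| A consistent rule exists | yes | yes |
| Interpolators with vanishing excess error exist | yes | yes |
| The max-margin classifier is benign | no | no |
| Some rule is benign | yes | no |

For flip rate $\eta$, integration in polar coordinates gives
$$h=\min_{s\ge0}\Big\{\frac{1+s^2}{2}-\frac{1-2\eta}{\pi}\big((1+s^2)\arctan s+s\big)\Big\}.$$
With 10% label noise, the transition is at $b\approx0.67$.

## 6 Discussion and Additional Related Work

The plan of reducing to the span and then applying duality comes from [23]. There the Gram matrix is close to the identity, and the reduction relies on concentration in very high dimension. Our reflection argument works in every dimension, and our certificate identifies the exact threshold. Lower bounds for span-based and rotation-invariant learners have a longer history [24], and Ghosh et al. [8] recently proved one for isotropic logistic regression. Those bounds concern sparse targets and do not measure the cost of interpolation.

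Oravkin and Rebeschini [16] find the best response-linear interpolator in regression when the covariance is known. Chen and El Alaoui [7] study a uniformly random interpolating classifier. Neither work determines when some interpolating rule is consistent.

Several of our tools are standard. The split of $K$ into a head and a nearly scalar tail comes from [2, 3], and subtracting the scalar part is a form of negative ridge regularization [11, 19]. Gaussian comparison inequalities have been used to study interpolators in [12, 14]. Testing between small rotations, as we do in Appendix C, is familiar from lower bounds for principal component analysis [22].

Our results are limited to Gaussian covariates, noisy labels and linear outputs. The positive result gives consistency without a rate. Finally, a learner with prior knowledge of the eigenbasis, such as sparsity in known coordinates, can escape the lower bound. Theorem 1 shows that when (Flat) fails, some such knowledge is necessary for benign overfitting.

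## A Setting and Helper Lemmas

### A.1 Notation

We write "w.h.p." for "with probability tending to one." Vector inequalities, the product $\circ$, and the positive and negative parts $v_\pm\ge0$ are entrywise. A scalar added to a vector is added to each entry. The vectors $v_{\le m}$ and $v_{>m}$ keep the indicated coordinates of $v$ and set the others to zero.

Let $G\in\mathbb R^{n\times d}$ have rows $g_i^\top$ and columns $G_1,\dots,G_d$, and let $G_{\le m}$ consist of its first $m$ columns. Put $f=G\theta$ and $t=y\circ f$. The entries of $t$ are independent copies of $T$. Our assumptions on $p$ imply that $T$ takes both signs with positive probability and that $\gamma:=\mathbb ET>0$.

The Gram matrix is $K=\sum_i\lambda_iG_iG_i^\top$, and $K_{\le m}$, $K_{>m}$ denote its partial sums. Its eigenvalues are $\sigma_1\ge\dots\ge\sigma_n$, and $\widetilde K=K-\sigma_nI$. For $w=\sum_i\beta_ix_i$ we have
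$$\Sigma^{1/2}U^\top w=u(\beta):=\Sigma G^\top\beta,\qquad K\beta=G\,u(\beta).$$
Finally, with $\lambda_{d+1}=0$, set
$$\tau_m=\sum_{i>m}\lambda_i,\qquad q_m=\sum_{i>m}\lambda_i^2,\qquad \phi_m=\sqrt{nq_m}+n\lambda_{m+1}.$$

### A.2 Reduction to the Span of the Data

**Lemma 1.** *Let $w$ be the output of any rule, and let $\bar w$ be its projection onto the span of the training points. For $\epsilon<\pi/2$,*
$$\mathbb P\big(w\text{ interpolates},\ \mathrm{ang}(w)\le\epsilon\big)\le\tfrac12+\tfrac12\,\mathbb P\big(\bar w\text{ interpolates},\ \mathrm{ang}(\bar w)\le\epsilon\big).$$
*The same holds with the interpolation requirement removed from both sides.*

*Proof.* Let $J$ be the reflection that fixes the span and negates its orthogonal complement. Then $J_0=U^\top JU$ is the corresponding reflection for the unrotated points $\Sigma^{1/2}g_i$. Given those points and the labels, $JU=UJ_0$ is Haar distributed and produces the same sample as $U$. The rule sees only $S$, so $(U,S,w)$ and $(JU,S,w)$ have the same law.

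It follows that the events $\{w\text{ interpolates},\ \mathrm{ang}(w)\le\epsilon\}$ and $\{w\text{ interpolates},\ \mathrm{ang}(Jw)\le\epsilon\}$ have the same probability $\pi_0$. Their intersection has probability at least $2\pi_0-1$. The set $\{\mathrm{ang}\le\epsilon\}$ is convex, so on the intersection it contains $\bar w=(w+Jw)/2$. This vector has the same training scores as $w$. The second statement is proved in the same way. ∎

The equality in law above holds for any distribution of the unrotated data. In regression, the squared risk is a convex function of $U^\top w$, so the expected risk of $\bar w$ is at most that of $w$. This proves the claim about regression in Section 3.

### A.3 Gaussian Matrices

We use three standard facts.

**(F1)** If $a\ge b$, then with probability at least $1-2e^{-r^2/2}$ all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+r$ of $\sqrt a$ [21, Cor. 5.35].

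**(F2)** There is an absolute constant $C_0\ge1$ such that, for weights $a_i\ge0$, with probability at least $1-2e^{-n}$,
$$\Big\|\sum_ia_i(G_iG_i^\top-I)\Big\|\le C_0\Big(\sqrt{n\textstyle\sum_ia_i^2}+n\max_ia_i\Big).$$
Indeed, at a fixed unit vector the quadratic form exceeds $2\sqrt{r\sum_i a_i^2}+2r\max_i a_i$ in absolute value with probability at most $2e^{-r}$ [13, Lemma 1]. Take $r=4n$ and a union bound over a $\frac14$-net of size $9^n$.

**(F3)** Let $A\in\mathbb R^{n\times M}$, $\xi\in\mathbb R^n$ and $\xi'\in\mathbb R^M$ be independent and standard Gaussian. For compact $\mathcal S\subset\mathbb R^n\times\mathbb R$ and $r\in\mathbb R$,
$$\mathbb P\Big(\min_{(z,b)\in\mathcal S}\big[\|A^\top z\|+b\big]<r\Big)\le2\,\mathbb P\Big(\min_{(z,b)\in\mathcal S}\big[\|\xi'\|\|z\|-\langle\xi,z\rangle+b\big]\le r\Big).$$
For finite $\mathcal S$ this is Gordon's min–max inequality [9; 18, Thm. 3], with the maximization over the unit sphere. The compact case follows by taking increasing finite subsets with dense union.

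**Lemma 2.** *There is an absolute constant $C_1\ge1$ such that, for each $m\le d$, the following hold with probability $1-e^{-\Omega(n)}$, simultaneously for all $\beta$:*
$$\|K_{>m}-\tau_mI\|\le C_0\phi_m,\tag{1}$$
$$\|u(\beta)_{>m}\|\le C_0\phi_m\|\beta\|/\sqrt n,\tag{2}$$
$$\|u(\beta)-\theta\|^2\ge\big(q_m/2-C_1n\lambda_{m+1}^2\big)\|\beta\|^2.\tag{3}$$
*If $m<n$, then on the same event*
$$|\sigma_n-\tau_m|\le C_0\phi_m,\qquad\|\widetilde K-K_{\le m}\|\le2C_0\phi_m,\qquad\sigma_{m+1}-\sigma_n\le2C_0\phi_m.\tag{4}$$

*Proof.* Inequality (1) is (F2). Since $K_{\le m}$ is positive semidefinite of rank at most $m$, Weyl's inequality gives (4).

Next, $\|u(\beta)_{>m}\|^2=\sum_{i>m}\lambda_i^2\langle G_i,\beta\rangle^2$. By (F2), this differs from $q_m\|\beta\|^2$ by at most $C_0(\lambda_{m+1}\sqrt{nq_m}+n\lambda_{m+1}^2)\|\beta\|^2$. This gives (2). By the AM–GM inequality it also gives the lower bound $(q_m/2-Cn\lambda_{m+1}^2)\|\beta\|^2$, which proves (3) if $\theta_{>m}=0$.

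Otherwise let $e=\theta_{>m}/\|\theta_{>m}\|$. Then $\|u(\beta)-\theta\|^2\ge\|u(\beta)_{>m}\|^2-\langle\beta,G\Sigma e\rangle^2$, and $\|G\Sigma e\|\le2\sqrt n\,\lambda_{m+1}$ with probability $1-e^{-\Omega(n)}$. ∎

### A.4 The Cone of Corrections

Let $\mathcal C=\{\omega+\mu t:\ \omega\ge0,\ \mu\in\mathbb R\}$. The next lemma is the source of the constant $h$ in both halves of the theorem.

**Lemma 3.** *Suppose $M<n$ and $M/n\to a\in(0,1]$. Let $A\in\mathbb R^{n\times M}$ be standard Gaussian and independent of $t$. Given $t$, let $V$ be a uniformly random $M$-dimensional subspace of $t^\perp$.*

*(i) We have $\min_{z\in\mathcal C,\ \|z\|=1}\|A^\top z\|\ge(\sqrt a-\sqrt{1-h}-o_P(1))\sqrt n$.*

*(ii) There is $s_0>0$, depending only on $p$, such that if $a\le h$, then w.h.p. some $v\in V$ satisfies $\|v\|\le3\sqrt n$ and $\|(s_0t+v)_-\|\le(\sqrt h-\sqrt a+o(1))\sqrt n$.*

*(iii) If $a>1-h$, there is a constant $C$ such that w.h.p., for every $b\in\mathbb R^n$, some $v\in V$ satisfies $v\ge b$ and $\|v\|\le C\|b\|$.*

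*Proof.* The function $F(s)=\mathbb E(Z-sT)_+^2$ is positive, convex and differentiable, and it tends to infinity as $|s|\to\infty$. Also $F(0)=\frac12$ and $F'(0)=-2\gamma\,\mathbb EZ_+<0$. So $F$ has a minimizer $s_0>0$, and $h\in(0,\frac12)$. Stationarity gives $\mathbb E[T(Z-s_0T)_+]=0$, and hence $\mathbb E[Z(Z-s_0T)_+]=h$.

With $\xi$ as in (F3), define two dual certificates:
$$\omega^\circ=(\xi-s_0t)_+,\qquad\zeta=\xi+(-\xi-s_0t)_+\ \ge\ \xi.$$
The identities above, the symmetry of $Z$ and the law of large numbers give, in probability,
$$\frac{\|\omega^\circ\|^2}{n}\to h,\qquad\frac{\|\zeta\|^2}{n}\to1-2h+h=1-h,\qquad\frac{\langle\omega^\circ,t\rangle}{n},\ \frac{\langle\zeta,t\rangle}{n},\ \frac{\langle\xi,t\rangle}{n}\to0.$$
Below we apply (F3) conditionally on $t$.

(i) If $z=\omega+\mu t\in\mathcal C$, then $z_+\ge(\mu t)_+$. Both $\|t_+\|$ and $\|t_-\|$ are of order $\sqrt n$, so w.h.p.
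$$|\mu|\le C\|z\|/\sqrt n.\tag{5}$$
Therefore, uniformly over $\mathcal C$,
$$\langle\xi,z\rangle\le\langle\zeta,z\rangle+\mu\langle\xi-\zeta,t\rangle\le(\sqrt{1-h}+o_P(1))\sqrt n\,\|z\|.$$
Since $\|\xi'\|=(\sqrt a+o_P(1))\sqrt n$, (F3) gives the claim.

(ii) Let $P$ project onto $t^\perp$, and realize $V$ as the column space of $PA$. Let $\Omega=\{\omega\ge0:\|\omega\|\le1\}$. By the minimax theorem,
$$\min_{\|e\|\le1}\|(s_0t+PAe)_-\|=-\min_{\omega\in\Omega}\big[\|A^\top P\omega\|+s_0\langle\omega,t\rangle\big].$$
Both $(I-P)\xi$ and $(I-P)\omega^\circ$ have norm $o_P(\sqrt n)$. Thus, uniformly over $\Omega$,
$$\langle\xi,P\omega\rangle-s_0\langle\omega,t\rangle\le\langle\omega^\circ,\omega\rangle+o_P(\sqrt n)\le\|\omega^\circ\|\|P\omega\|+o_P(\sqrt n).$$
Now apply (F3) with $\mathcal S=\{(P\omega,s_0\langle\omega,t\rangle):\omega\in\Omega\}$. The norm bound on $v=PAe$ follows from (F1).

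(iii) For $\omega\ge0$ we have $P\omega\in\mathcal C$, and (5) gives $\|\omega\|\le C\|P\omega\|$. By (i), there is $c>0$ such that w.h.p. $\|A^\top P\omega\|\ge c\sqrt n\|\omega\|$ for all $\omega\ge0$. With $r=\|b\|/(c\sqrt n)$, the minimax theorem gives
$$\min_{\|e\|\le r}\|(b-PAe)_+\|=\max_{\omega\in\Omega}\big[\langle\omega,b\rangle-r\|A^\top P\omega\|\big]=0.$$
The minimizer yields $v=PAe\ge b$ with $\|v\|\le3\|b\|/c$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 1

The failure probability of each event used below is bounded independently of the instance.

Let $\kappa=\frac12(\mathbb ET_-^2)^{1/2}$, so that $\|t_-\|\ge\kappa\sqrt n$ w.h.p. Take any interpolating $w=\sum_i\beta_ix_i$, scaled so that $u=u(\beta)$ is a unit vector. It suffices to bound $\epsilon:=\|u-\theta\|\le\mathrm{ang}(w)$ from below. Set $z=y\circ(K\beta-f)$. Interpolation gives $z\ge-t$, and so
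$$z\in\mathcal C,\qquad\|z\|\ge\|t_-\|\ge\kappa\sqrt n.$$
If $d\le4n$, then $\|z\|=\|G(u-\theta)\|\le4\sqrt n\,\epsilon$ by (F1), so $\epsilon\ge\kappa/4$. Assume from now on that $d>4n$.

Define the constants
$$c_1=\tfrac12\big(\sqrt\alpha-\sqrt{1-h}\big),\qquad C_2=3C_0,\qquad D=(40C_2/c_1)^2.$$
We may assume $\epsilon\le c_1\kappa/480$, since otherwise we are done.

Call an index $m$ *flat* if $\tau_m>Dn\lambda_{m+1}$. Let $m_0=\lfloor\alpha n\rfloor$. Let $m$ be the least flat index in $[m_0,4n]$, or $m=4n$ if there is none. Since $q_m\le\lambda_{m+1}\tau_m$,
$$m\text{ flat}\ \Rightarrow\ C_2\phi_m\le\frac{c_1}{20}\tau_m,\qquad\qquad m>m_0\ \Rightarrow\ \tau_m\le Dn\lambda_m\ \text{ and }\ \phi_m\le2Dn\lambda_m.\tag{6}$$
The second implication uses the fact that $m-1$ is not flat.

**Step 1: the coefficients are large.** We have
$$K\beta-f-\tau_m\beta=G(u-\theta)_{\le m}-G\theta_{>m}+(K_{>m}-\tau_mI)\beta.$$
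W.h.p. $\|G_{\le m}\|\le4\sqrt n$, and $\|G\theta_{>m}\|\le2\sqrt n\|\theta_{>m}\|\le2\sqrt n(\epsilon+\|u_{>m}\|)$. Together with (1) and (2), this gives
$$\|z-\tau_m\,y\circ\beta\|\le6\sqrt n\,\epsilon+C_2\phi_m\|\beta\|.\tag{7}$$
Since $\|z\|\ge\kappa\sqrt n$ and $6\epsilon\le\kappa/2$,
$$(\tau_m+C_2\phi_m)\|\beta\|\ge\kappa\sqrt n/2.\tag{8}$$

**Step 2: the coefficients are nearly orthogonal to the top features.** Choose $Q\in\mathbb R^{d\times(m-2)}$ with orthonormal columns that are supported on the first $m$ coordinates and orthogonal to both $\theta$ and $\Sigma^{-1}\theta$. Then $A=GQ$ is standard Gaussian and independent of $(f,y)$. Moreover $A^\top\beta=Q^\top\Sigma^{-1}(u-\theta)$, so
$$\|A^\top\beta\|\le\epsilon/\lambda_m.\tag{9}$$

**Step 3: interpolation limits this orthogonality.** We claim that
$$\|A^\top\beta\|\ge\tfrac12c_1\sqrt n\,\|\beta\|.\tag{10}$$
If $m=4n$, this follows from (F1). Otherwise $m$ is flat, and (6) and (8) give $\sqrt n\le4\tau_m\|\beta\|/\kappa$. Substituting in (7),
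$$\|z-\tau_m\,y\circ\beta\|\le\Big(\frac{24\epsilon}{\kappa}+\frac{c_1}{20}\Big)\tau_m\|\beta\|\le\frac{c_1}{10}\tau_m\|\beta\|.\tag{11}$$
The matrix $A'=\mathrm{diag}(y)A$ is standard Gaussian and independent of $t$, and $\|A'\|\le4\sqrt n$ w.h.p. Lemma 3(i), applied to its first $m_0-2$ columns, gives $\|A'^\top z\|\ge c_1\sqrt n\|z\|$. Hence
$$\tau_m\|A^\top\beta\|=\|A'^\top(\tau_m\,y\circ\beta)\|\ge\Big(c_1\big(1-\tfrac{c_1}{10}\big)-\tfrac{4c_1}{10}\Big)\sqrt n\,\tau_m\|\beta\|,$$
which proves (10). Combining (9) and (10),
$$\epsilon\ge\tfrac12c_1\sqrt n\,\lambda_m\|\beta\|.\tag{12}$$

**Step 4: conclusion.** If $m>m_0$, then (6), (8) and (12) give $\epsilon\ge c_1\kappa/(4(1+2C_2)D)$.

If $m=m_0$, then $m$ is flat, so $\|\beta\|\ge\kappa\sqrt n/(4\tau_m)$. By (3) and (12),
$$\Big(1+\frac{4C_1}{c_1^2}\Big)\epsilon^2\ \ge\ \frac{q_m}{2}\|\beta\|^2\ \ge\ \frac{\kappa^2}{32}\cdot\frac{n}{R_{\alpha n}}.\qquad∎$$

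### B.2 Proof of Proposition 2

Both classifiers lie in the span of the data. Repeat the preceding proof with $c_1=\sqrt\alpha/2$. Only the use of Lemma 3(i) must be replaced.

Let $\mathcal M$ be the cone of vectors whose entries are ordered oppositely to those of $t$. The projection of $\xi$ onto $\mathcal M$ has expected squared norm $\sum_{i\le n}1/i$ [1]. So (F3) gives, w.h.p., $\|A'^\top z'\|\ge c_1\sqrt n\|z'\|$ for all $z'\in\mathcal M$. It therefore suffices to find $z'\in\mathcal M$ that satisfies (11) in place of $z$.

Let $b=\min_iy_i(K\beta)_i$. For the least-norm interpolator of the labels, all the scores $y_i(K\beta)_i$ are equal, so $z=b-t\in\mathcal M$.

For the max-margin classifier, put $a=\tau_m\,y\circ\beta$. The optimality conditions say that $a\ge0$ and $t+z\ge b$, with equality wherever $a_i>0$. Thus $a=(b-t-(z-a))_+$. The vector $z'=(b-t)_+\in\mathcal M$ then satisfies $\|z'-a\|\le\|z-a\|$. ∎

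## C Necessity of the Learnability Condition

**Proposition 4.** *If* (Learn) *fails, then no rule is consistent.*

*Proof.* There is $a\in(0,1)$ such that, along a subsequence, every $k\in[d]$ satisfies
$$\max\{k/n,\ \|\theta_{>k}\|^2,\ q_k/(n\lambda_k^2)\}\ge a.$$
Take the least $k$ with $\|\theta_{>k}\|^2<a$, and rescale $\Sigma$ so that $\lambda_k=1$. Then $k+q_k\ge an$. The vector $\vartheta=\theta_{>k-1}$ satisfies $\|\vartheta\|^2\ge a$ and $\|\Sigma\vartheta\|\le1$.

Put $\delta=\sqrt{a/(8C_1)}$ and $m=\#\{i:\lambda_i\ge\delta\}$. Then $m+q_m\ge k+q_k\ge an$, so one of the following cases holds along a further subsequence.

**The case where $q_m\ge an/2$.** W.h.p. $\|G\Sigma\vartheta\|\le2\sqrt n$. If $\|u(\beta)-\theta\|\le a/2$, then $a/2\le\langle u(\beta),\vartheta\rangle\le2\sqrt n\|\beta\|$. By (3),
$$\|u(\beta)-\theta\|^2\ge\frac{an}{8}\|\beta\|^2\ge\frac{a^3}{128}.$$
So w.h.p. every vector in the span has angle bounded away from zero. Lemma 1 rules out consistency.

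**The case where $m\ge an/2$.** Take an $(m-2)$-dimensional space of vectors that are supported on the first $m$ coordinates and orthogonal to $\theta$ and $\Sigma^{-1}\theta$. By a volume argument, its unit ball contains a $\frac12$-separated set $\mathcal V$ of size at least $2^{m-2}$. For $v\in\mathcal V$ and a small constant $\psi>0$, define
$$E_v=v\vartheta^\top-(\Sigma\vartheta)(\Sigma^{-1}v)^\top,\qquad B_v=\exp(\psi E_v),\qquad U_v=\Sigma^{-1/2}B_v\Sigma^{1/2}.$$
The matrix $\Sigma^{-1/2}E_v\Sigma^{1/2}$ is antisymmetric, so $U_v$ is orthogonal. Since $\|E_v\|\le2/\delta$, the matrix $B_v-I$ has norm $O(\psi)$, and its rank is at most two. Implicit constants in this proof depend only on $a$ and $p$. Also
$$B_v\theta=\theta+\psi\|\vartheta\|^2v+O(\psi^2).$$
For small $\psi$, the directions of the vectors $B_v\theta$ are therefore separated by angles of at least $a\psi/4$.

Suppose that a consistent rule exists. Rotate its input by an independent Haar matrix and rotate its output back. The new rule is consistent under $\mathbb P_{U_v}$, uniformly in $v$. Under this distribution, $\mathrm{ang}(w)$ is the angle between $B_v^{-1}\Sigma^{1/2}w$ and $\theta$. Hence the direction of $\Sigma^{1/2}w$ approaches that of $B_v\theta$, and the sample identifies $v$ w.h.p.

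We show that this is impossible. Let $\mathrm{kl}$ denote the Bernoulli divergence. Choose a Lipschitz function $\bar p$, bounded away from $0$ and $1$, with $\mathbb E\,\mathrm{kl}(p(Z),\bar p(Z))\le a/20$. Such a function is obtained by clipping $p$ and then approximating it in Gaussian $L^1$. Define a reference law $\mathbb Q$ under which $\bar x=\Sigma^{-1/2}x$ is standard Gaussian and $\mathbb Q(y=1\mid x)=\bar p(\langle\theta,\bar x\rangle)$.

Under $\mathbb P_{U_v}$ we have $g=B_v^\top\bar x$. The covariance of $\bar x$ differs from $I$ by a matrix of rank at most four and norm $O(\psi)$, so the covariates contribute $O(\psi^2)$ to the divergence. Thus, for small $\psi$,
$$\mathrm{KL}(\mathbb P_{U_v}\|\mathbb Q)=O(\psi^2)+\mathbb E\,\mathrm{kl}\big(p(\langle\theta,g\rangle),\ \bar p(\langle B_v^{-1}\theta,g\rangle)\big)\le\frac a{20}+O(\psi)\le\frac a{10}.$$
By Fano's inequality, any estimate of a uniformly drawn $v$ errs with probability at least
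$$1-\frac{an/10+\log2}{(m-2)\log2},$$
which exceeds $\frac12$ for large $n$. This is a contradiction. ∎

## D Analysis of Algorithm 1

Assume (Learn) throughout, and let $k$ be the index it provides. Let $\nu=k/n+q_k/(n\lambda_k^2)\to0$, and set $\ell=\#\{i:\lambda_i\ge\nu^{1/4}\lambda_k\}$. Then $0\le\ell-k\le\sqrt\nu\,n$ and $\phi_\ell\le(\sqrt\nu+\nu^{1/4})n\lambda_k$. In particular,
$$\ell=o(n),\qquad\phi_\ell=o(n\lambda_k).$$

### D.1 Learning Without Interpolation

**Lemma 4.** *Fix $\alpha<1$ and let $m\le\min\{d,\alpha n\}$. W.h.p., for all $\beta$ and all $b\in\mathbb R^d$ supported on the first $m$ coordinates,*
$$\|u(\beta)-b\|\le C_\alpha\big(\|\widetilde K\beta-Gb\|+\phi_m\|\beta\|\big)/\sqrt n.$$

*Proof.* We have $G\,u(\beta)_{\le m}=K_{\le m}\beta$. By (F1) and (4),
$$\tfrac12(1-\sqrt\alpha)\sqrt n\,\|u(\beta)_{\le m}-b\|\le\|\widetilde K\beta-Gb\|+2C_0\phi_m\|\beta\|.$$
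The remaining coordinates are controlled by (2). ∎

If $m\ge k$, then $\|G\theta_{>m}\|=o_P(\sqrt n)$. Taking $b=\gamma\theta_{\le m}$, we obtain for any data-dependent $\beta$
$$\|\widetilde K\beta-\gamma f\|+\phi_m\|\beta\|=o_P(\sqrt n)\quad\Longrightarrow\quad\|u(\beta)-\gamma\theta\|=o_P(1).\tag{13}$$

We also use a symmetry. The matrix $G(I-\theta\theta^\top)$ is independent of $(f,y)$ and has independent, identically distributed centered Gaussian rows. Therefore, conditionally on $(f,y)$,
$$OKO^\top\text{ has the same law as }K\quad\text{for every orthogonal }O\text{ with }Of=f.\tag{14}$$

**Lemma 5.** *Let $\rho>0$ be deterministic, with $\phi_\ell=o(\rho)$ and $\rho=o(n\lambda_k)$. Let $j$ be the number of eigenvalues of $\widetilde K$ above $\rho$, and put $\beta_0=\widetilde K^+\Pi_jy$. Then w.h.p. $1\le j\le\ell$, and*
$$\widetilde K\beta_0=\Pi_jy,\qquad\|\beta_0\|\le\frac{\sqrt n}{\sigma_j-\sigma_n}\le\frac{\sqrt n}{\rho},\qquad\|\Pi_jy-\gamma f\|=o_P(\sqrt n).$$

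*Proof.* The bounds on $j$ follow from (4) and $\|K_{\le\ell}\|\ge\lambda_k\|G_1\|^2$. The first two displayed claims are then immediate.

By (4), $\lambda_kG_{\le k}G_{\le k}^\top\preceq K_{\le\ell}\preceq\widetilde K+2C_0\phi_\ell I$. Hence
$$\|(I-\Pi_j)G_{\le k}\|^2\le(\rho+2C_0\phi_\ell)/\lambda_k=o(n).$$
Since $\|G\theta_{>k}\|=o_P(\sqrt n)$, we get $\|(I-\Pi_j)f\|=o_P(\sqrt n)$.

Write $y=\hat\gamma f+y^\perp$ with $y^\perp\perp f$. By the law of large numbers, $\hat\gamma\to\gamma$. By (14),
$$\mathbb E\big[\|\Pi_jy^\perp\|^2\,\mathbf 1\{j\le\ell\}\ \big|\ f,y\big]\le\frac{\ell\,\|y^\perp\|^2}{n-1}=o(n).$$
The last claim follows. ∎

By (13) with $m=\ell$, the rule with coefficients $\beta_0$ is consistent. This proves the first part of Proposition 3.

### D.2 Some Candidate Is Accurate

Now assume (Flat) as well. We first show that
$$m/n\to\alpha\in(1-h,1)\quad\Longrightarrow\quad\phi_m=o(\tau_m)\ \text{ and }\ \phi_m=o_P(\sigma_n).\tag{15}$$
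Take $m'=\lfloor\alpha'n\rfloor$ with $1-h<\alpha'<\alpha$. Condition (Flat) says that $\sqrt{nq_{m'}}=o(\tau_{m'})$, and it forces $d/n\to\infty$. Since $(m-m')\lambda_{m+1}^2\le q_{m'}$, we have $\phi_m=O(\sqrt{nq_{m'}})$. By Cauchy–Schwarz, $\tau_m\ge\tau_{m'}-\sqrt{nq_{m'}}$. This gives the first conclusion, and (4) gives the second.

Neither (Learn) nor (15) is affected by replacing the sample size $n$ with $N\sim n$. In this subsection we therefore write $n$ for $N$.

**Lemma 6.** *The smallest angle among the candidates of Algorithm 1 tends to zero in probability.*

*Proof.* Since $d\ge n$, the eigenvalues of $K$ are almost surely positive and distinct. For $m<n-1$, let $W_m$ be the span of the bottom $n-m$ eigenvectors. By (4), w.h.p.
$$\|\widetilde KK^{-1}r\|\le2C_0\phi_m\|r\|/\sigma_n\qquad\text{for all }r\in W_m.\tag{16}$$
Choose uniformly a subspace of $W_m\cap f^\perp$ of dimension $n-m-1$, and multiply it by $\mathrm{diag}(y)$ to obtain $V_m$. By (14), conditionally on $(f,y)$, the space $V_m$ is a uniformly random subspace of $t^\perp$. So Lemma 3 applies to it.

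By passing to subsequences, it suffices to treat two cases.

**The case where $\tau_\ell=o(n\lambda_k)$.** In Lemma 5, choose $\rho$ so that also $\tau_\ell=o(\rho)$. By (4), $\sigma_n=o_P(\rho)$. Hence $K\beta_0=\Pi_jy+\sigma_n\beta_0$ is within $o_P(\sqrt n)$ of $\gamma f$.

Fix $\alpha\in(1-h,1)$ and let $m=\lfloor\alpha n\rfloor$. Take $v\in V_m$ from Lemma 3(ii), with $a=1-\alpha$, and define
$$r=\frac{\gamma}{s_0}\,y\circ v\in W_m,\qquad e=\Big(\frac1n-y\circ(K\beta_0+r)\Big)_+,\qquad\beta=\beta_0+K^{-1}(r+y\circ e).$$
By construction $y\circ K\beta\ge1/n$. By the choice of $v$,
$$\|r\|\le\frac{3\gamma}{s_0}\sqrt n,\qquad\|e\|\le\frac{\gamma}{s_0}\big(\sqrt h-\sqrt{1-\alpha}+o_P(1)\big)\sqrt n.$$
So w.h.p. $\beta$ is feasible for the program $(j,L)$ with $L=\lceil4\gamma/s_0\rceil$. By (15), (16) and $\|\widetilde KK^{-1}\|\le1$, its objective value is at most $\|e\|+o_P(\sqrt n)$. The program does not depend on $\alpha$, so letting $\alpha\downarrow1-h$ shows that its optimal value is $o_P(\sqrt n)$.

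Its solution $\hat\beta$ satisfies $\|\hat\beta\|\le2L\sqrt n/\sigma_n$ w.h.p. For any fixed $\alpha$ as above, (15) gives $\phi_m\|\hat\beta\|=o_P(\sqrt n)$. Lemma 5 and (13) now show that $\|u(\hat\beta)-\gamma\theta\|=o_P(1)$.

**The case where $\tau_\ell\ge c\,n\lambda_k$ for a constant $c>0$.** Take any $\rho$ as in Lemma 5. By (4), $\sigma_n\ge\rho$ w.h.p. Apply Lemma 3(iii) to $V_\ell$, with $a=1$ and $b=\frac1n-y\circ K\beta_0$. Since $\|b\|\le2\sqrt n+\sigma_n\|\beta_0\|$, we obtain $v\in V_\ell$ with $v\ge b$ and
$$\frac{\|v\|}{\sigma_n}\le C\sqrt n\Big(\frac1{\sigma_n}+\frac1{\sigma_j-\sigma_n}\Big)\le\frac{2C\sqrt n}{\rho}$$
for a constant $C$. Thus $\beta=\beta_0+K^{-1}(y\circ v)$ is feasible for the program $(j,L)$ with $L=\lceil C\rceil+1$. By (16), its objective value is $O(\phi_\ell\sqrt n/\rho)=o(\sqrt n)$.

The solution $\hat\beta$ has norm at most $2L\sqrt n/\rho$, so $\phi_\ell\|\hat\beta\|=o(\sqrt n)$. Lemma 5 and (13), with $m=\ell$, again give $\|u(\hat\beta)-\gamma\theta\|=o_P(1)$. ∎

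### D.3 Proof of Proposition 3

The first part was proved in Appendix D.1. For the second, note that there are at most $n^2$ candidates, and that given $U$ they are independent of the held-out examples. By Hoeffding's inequality, their held-out errors are uniformly within $o_P(1)$ of their test errors. Lemma 6 then gives $\mathrm{ang}(\widetilde w)\to0$ in probability.

Every candidate is nonzero, so the held-out scores of $\widetilde w$ are almost surely nonzero. Its other scores are nonzero by construction. Hence the output $w$ interpolates all $n$ examples.

It remains to bound the effect of the last step. Let $K$ now be the Gram matrix of the full sample, and put $\widetilde u=\Sigma^{1/2}U^\top\widetilde w$. The vector $w-\widetilde w$ has coefficients $K^{-1}e$, where
$$e_i=y_i|\langle\widetilde w,x_i\rangle|-\langle\widetilde w,x_i\rangle.$$
The vector $e$ is supported on the held-out examples. A chi-square tail bound and a union bound over the candidates give $\|e\|\le4n^{1/4}\|\widetilde u\|$ w.h.p. Apply Lemma 4 with $b=0$ and $m=\lfloor\alpha n\rfloor$, for a fixed $\alpha\in(1-h,1)$. By (15),
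$$\|u(K^{-1}e)\|\le C_\alpha\Big(1+\frac{\phi_m}{\sigma_n}\Big)\frac{\|e\|}{\sqrt n}=O_P(n^{-1/4})\,\|\widetilde u\|.$$
Therefore $\mathrm{ang}(w)\to0$ in probability. ∎

## E Proof of Theorem 1

For the first claim, let $c\le1$ be the constant of Proposition 1, and put $\epsilon^2=\frac c2\min\{1,n/R_{\alpha n}\}$. By Lemma 1 and Proposition 1, any rule returns an interpolator of angle at most $\epsilon$ with probability at most $\frac12+\frac12\delta_n$. This is at most $\frac23$ for large $n$.

The second claim is Proposition 4 together with the first part of Proposition 3.

For the third claim, suppose that a benign rule exists. It is consistent, so (Learn) holds. If (Flat) failed, then $n/R_{\alpha n}$ would be bounded below along a subsequence for some $\alpha\in(1-h,1)$, contradicting the first claim. Conversely, under (Learn) and (Flat), Algorithm 1 is benign by Proposition 3. ∎
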